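\documentclass[conference]{IEEEtran}
\usepackage{amsthm,amssymb,amsmath,cite}

\newcommand{\expec}{\mathbb{E}}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}

\title{A Short Proof of the Throughput-Delay Trade-off for Monotone Full-rank Streaming Codes without Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
A full-rank streaming code sends, in slot $n$, a generic linear combination of the first $V[n]$ source packets. Joshi, Kochman and Wornell stated that on an i.i.d.\ erasure channel with success probability $p$ and no feedback, the best in-order decoding exponent of such a code at throughput $r\le p$ is the divergence $D(r\|p)$. They reduce to non-decreasing $V$ and then use a generalized ballot theorem and Stirling's approximation. We prove the result for all non-decreasing $V$ with neither tool. The converse takes a few lines: it exhibits one event on which nothing is decoded, and the probability of this event is a product. The result extends to every code that can be sorted without losing throughput, which is what the original reduction assumes. Two examples show that for unrestricted $V$ the statement is false.
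\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Motivation}
A receiver that uses packets in order stalls whenever the next one is missing. A source without feedback can shorten these stalls by introducing new packets more slowly, which costs throughput. The main theorem of Joshi, Kochman and Wornell \cite[Theorem~1]{jkw14} quantifies this exchange for full-rank codes: at throughput $r$, the probability of a stall longer than $n$ slots decays at best like $e^{-nD(r\|p)}$.

The hard part is to bound this probability from below. A stall requires the receiver to be short of equations in \emph{every} slot up to $n$, while a binomial estimate describes only the last slot. The bound must also hold however irregularly the code introduces new packets. We look for the most direct way to meet both requirements.

\subsection{Previous Work}
The proof in \cite{jkw14} conditions on the number of packets received in $n$ slots. It uses a generalized ballot theorem to argue that the conditional probability of a stall does not affect the exponent, isolates the dominant term of the remaining sum, and applies Stirling's approximation. For the converse, it sorts the coded packets by the number of source packets they contain. It then repeats the calculation for piecewise constant rates, for which the ballot-type estimate is asserted without proof. The theorem is restated in \cite[Theorem~2]{jkw15}. We know of no proof by a different method.

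The receiver's shortage of equations is the information debt of Martinian \cite{martinian}, and Sahai \cite[Section~I-A]{sahai} describes it as a queue. Karzand et al.\ \cite{karzand} find the exact busy-period distribution for related systematic codes of rate $1-1/l$, with $l$ an integer.

The ideas we use are standard. Letting the channel imitate one whose capacity is below the code rate is the sphere-packing idea; see \cite[Section~II-A]{sahai}. Bounding a rare event by a product over independent blocks comes from the subadditive proof of Cram\'er's theorem; see \cite{cerf}. Disposing of an initial time interval at constant cost is common in boundary-crossing problems; see \cite[Remark~4]{aurzada}.

\subsection{Our Contributions}
In Section~\ref{sec:no_feedback} we prove the trade-off for all monotone full-rank codes, those in which the number of source packets per combination never decreases. The converse considers an initial outage, followed by blocks that each deliver slightly too few packets. The outage puts the receiver so far behind that the order of arrivals inside a block is irrelevant. No ballot problem arises, and the code need not have a piecewise constant, or even a limiting, rate. Achievability then needs only a Chernoff bound for the exponent. The only probability theorem we quote is the strong law of large numbers, used to compute a throughput.

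The statement in \cite{jkw14} does not mention monotonicity, because its proof claims that sorting preserves throughput. In Section~\ref{sec:general} we cover every code for which that claim holds. We also show that without some restriction the statement is false.

\section{Problem Setup}
\label{sec:setup}

\subsection{System Model}
The source holds packets $s_1,s_2,\dots$ and sends one coded packet per slot. Each slot is successful with probability $p\in(0,1)$ and erased otherwise, independently of the other slots. There is no feedback. Let $E[n]$ be the number of successes in the first $n$ slots.

\begin{defn}[Full-rank Codes \cite{jkw14}]
\label{defn:full_rank}
A full-rank code sends in slot $n$ a generic linear combination of $s_1,\dots,s_{V[n]}$, where $V[n]\ge1$ is the \emph{transmit index}. We call the code \emph{monotone} if $V$ is non-decreasing.
\end{defn}

``Generic'' is the large-field idealization of \cite{jkw14}, which we use in the following form: a combination with index $v$ is never in the span of fewer than $v$ other packets, coded or uncoded. This holds exactly when the coefficients are independent indeterminates. It gives the usual decoding rule, which we prove for completeness.

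\begin{lem}[Decoding Rule]
\label{lem:decoding}
Let the received combinations $y_1,y_2,\dots$ have indices $v_1\le v_2\le\cdots$. If $v_i>i$ for all $i$, then $s_1$ cannot be decoded. Otherwise, for the least $i$ with $v_i\le i$, the combinations $y_1,\dots,y_i$ determine $s_1,\dots,s_i$.
\end{lem}
\begin{proof}
In the first case, each $y_i$ in the list $s_1,y_1,y_2,\dots$ has only $i<v_i$ predecessors, so the list is linearly independent. In the second case, $v_j\ge j$ for all $j\le i$. Hence $y_1,\dots,y_i$ are independent, and they involve only $s_1,\dots,s_i$.
\end{proof}

If $s_1,\dots,s_K$ are known, the receiver can subtract them. The lemma then applies to $s_{K+1}$, once indices at most $K$ are discarded and the others are reduced by $K$.

\subsection{Throughput and Delay Metrics}
Let $R[n]$ be the rank of the combinations received by slot $n$, that is, the number of innovative packets. Let $T$ be the first in-order decoding instant, the slot in which $s_1$ is decoded. The throughput and the in-order decoding exponent are
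\[
\tau=\liminf_{n\to\infty}\frac{\expec\, R[n]}{n},\qquad
\lambda=\lim_{n\to\infty}\frac{-\log\Pr(T>n)}{n}.
\]
We write $\overline\lambda$ for the corresponding upper limit, so that the converse assumes no convergence. This $T$ is the one computed in \cite{jkw14} and named explicitly in \cite[Definition~6]{jkw15}. Remark~\ref{rem:later} treats the later inter-decoding times.

In a monotone code the combinations arrive in order of index, so Lemma~\ref{lem:decoding} reads
\begin{equation}
T>n \iff E[j]<V[j]\ \text{ for all } 1\le j\le n.
\label{eqn:stall}
\end{equation}

\section{No Feedback: Monotone Codes}
\label{sec:no_feedback}

\begin{thm}
\label{thm:main}
The optimal trade-off among monotone full-rank codes is $(r,D(r\|p))$ for $0\le r\le p$. Precisely:
\begin{itemize}
\item[(a)] For $0\le r\le p$, the code $V[n]=\max(1,\lceil rn\rceil)$ has $(\tau,\lambda)=(r,D(r\|p))$.
\item[(b)] Every monotone full-rank code has $\tau\le p$ and $\overline\lambda\le D(\tau\|p)$.
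\end{itemize}
\end{thm}

Here $D(r\|p)=r\log\frac rp+(1-r)\log\frac{1-r}{1-p}$, with $0\log0=0$. The maximum in (a) matters only for $r=0$, where the code repeats $s_1$.

We need two textbook estimates, the Chernoff bound \cite{chernoff} and the bound on the probability of a type \cite[Theorem~11.1.4]{cover}. Both follow from one identity.

\begin{lem}
\label{lem:binomial}
For $0\le q\le p$ and $n\ge1$,
\begin{equation}
\Pr(E[n]\le qn)\le e^{-nD(q\|p)}. \label{eqn:upper}
\end{equation}
If $qn$ is an integer, then also
\begin{equation}
\Pr(E[n]=qn)\ge \frac{e^{-nD(q\|p)}}{n+1}. \label{eqn:lower}
\end{equation}
\end{lem}
\begin{proof}
For $q=0$ both probabilities equal $(1-p)^n=e^{-nD(0\|p)}$. For $q>0$, put $b_q(k)=\binom nk q^k(1-q)^{n-k}$ and $z=\frac{p(1-q)}{q(1-p)}\ge1$. Then
\[
\Pr(E[n]=k)=e^{-nD(q\|p)}\,z^{k-qn}\,b_q(k).
\]
Summing over $k\le qn$ gives \eqref{eqn:upper}. Next, $b_q(k)\ge b_q(k-1)$ exactly when $k\le qn+q$. So if $qn$ is an integer, $b_q(qn)$ is the largest of $n+1$ numbers with sum $1$, which gives \eqref{eqn:lower}.
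\end{proof}

\begin{proof}[Proof of Achievability]
By \eqref{eqn:stall}, $T>n$ implies $E[n]\le V[n]-1\le rn$. Hence by \eqref{eqn:upper},
\begin{equation}
\Pr(T>n)\le e^{-nD(r\|p)}.
\label{eqn:ach}
\end{equation}

To find the throughput, set $R[0]=V[0]=0$ and let $j\le n$ be the last time with $R[j]=V[j]$. In slots $j+1,\dots,n$ the rank is below the transmit index, so every received packet is innovative. With $\Delta_n=\max_{i\le n}|E[i]-pi|$,
\begin{align*}
rn+1\ge R[n]&=V[j]+E[n]-E[j]\\
&\ge rj+p(n-j)-2\Delta_n\ \ge\ rn-2\Delta_n.
\end{align*}
By the strong law of large numbers, $\Delta_n/n\to0$ almost surely. Thus the bounded sequence $R[n]/n$ tends to $r$ almost surely, and $\tau=r$. Part (b), proved next, shows that the exponent in \eqref{eqn:ach} is exact.
\end{proof}

\begin{proof}[Proof of Converse]
For a monotone code $R[n]\le\min(E[n],V[n])$, so
\begin{equation}
\tau\le p \quad\text{and}\quad \tau\le\liminf_{n\to\infty} V[n]/n.
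\label{eqn:rate}
\end{equation}
If $\tau=0$, the bound $\Pr(T>n)\ge(1-p)^n$ suffices. Otherwise fix a block length $\ell$, and let $q$ be the largest multiple of $1/\ell$ strictly below $\tau$. By \eqref{eqn:rate}, there is an integer $m\ge\ell$ such that $V[j]>qj$ for all $j>m$. For $n>m$, consider the following event.
\begin{quote}
\emph{The first $m$ slots are erased, and each of the next $\lceil (n-m)/\ell\rceil$ blocks of $\ell$ slots has exactly $q\ell$ successes.}
\end{quote}
On this event $E[j]=0<V[j]$ for $1\le j\le m$. For $m<j\le n$, since $m\ge\ell$,
\[
E[j]\le q\ell\left\lceil\frac{j-m}{\ell}\right\rceil\le qj<V[j].
\]
So the event implies $T>n$. The outage and the blocks are independent, and there are at most $n/\ell$ blocks. By \eqref{eqn:lower},
\[
\Pr(T>n)\ge(1-p)^m\left(\frac{e^{-\ell D(q\|p)}}{\ell+1}\right)^{n/\ell}.
\]
As $m$ does not depend on $n$, we get
\[
\overline\lambda\le D(q\|p)+\frac{\log(\ell+1)}{\ell}.
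\]
When $\ell\to\infty$ we have $q\to\tau$, and the right side tends to $D(\tau\|p)$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The rest of the paper concerns its scope.

\begin{rem}[Later Inter-decoding Times]
\label{rem:later}
Let $V$ be non-decreasing and unbounded. At a decoding instant $t$ the receiver knows exactly $s_1,\dots,s_{V[t]}$, by Lemma~\ref{lem:decoding} and induction. Let $t'$ be the last slot with $V[t']=V[t]$. After slot $t'$ the receiver faces a fresh monotone code $V'[n]=V[t'+n]-V[t']$. We still have $\tau\le\liminf V'[n]/n$, so the converse applies to the next inter-decoding time, conditioned on the past. For $V[n]=\lceil rn\rceil$ with $0<r\le p$, we have $t'-t<1/r$ and $V'[n]\le\lceil rn\rceil$. So \eqref{eqn:ach} also applies, up to a constant factor independent of $t$. Every inter-decoding time of this code therefore has exponent $D(r\|p)$.
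\end{rem}

\section{General Transmit Index}
\label{sec:general}

\subsection{Codes That Can Be Sorted}
The converse in \cite{jkw14} starts by rearranging the coded packets into a monotone code of equal throughput. Our bound holds whenever this can be done.

\begin{cor}
\label{cor:sorted}
Suppose that a full-rank code $V$ with throughput $\tau$ has a non-decreasing rearrangement $V^*$ with throughput $\tau^*\ge\tau$. Then $V$ has $\overline\lambda\le D(\tau\|p)$.
\end{cor}
\begin{proof}
List the first $n$ slots of $V$ in order of transmit index. The $j$th slot in the list has index at least $V^*[j]$, and the successes along the list are still i.i.d. By Lemma~\ref{lem:decoding}, $\Pr(T>n)$ is at least as large for $V$ as for $V^*$. Theorem~\ref{thm:main} then gives $\overline\lambda\le D(\tau^*\|p)\le D(\tau\|p)$, since $D(\cdot\|p)$ decreases on $[0,p]$.
\end{proof}

\subsection{Why a Restriction Is Needed}
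An infinite sequence may have no non-decreasing rearrangement, and an infinite rearrangement may change the throughput. In fact the bound itself fails for general $V$.

\begin{exmp}
\label{exmp:first}
Let $0<r\le p$, and take $V[2j-1]=1$ and $V[2j]=\lceil rj\rceil$. The even slots run the code of Theorem~\ref{thm:main}(a) at half speed. The odd slots add at most $1$ to the rank, so $\tau=r/2$. We have $T>n$ exactly when all odd slots up to $n$ are erased and the even slots up to $n$ do not decode $s_1$. These events are independent, so by strict convexity of $D(\cdot\|p)$,
\[
\lambda=\tfrac12D(0\|p)+\tfrac12D(r\|p)>D(r/2\,\|\,p)=D(\tau\|p).
\]
\end{exmp}

This code favors only the first packet. The next one beats the bound for every inter-decoding time.

\begin{exmp}
\label{exmp:all}
Let $0<a<p/2$. Take $V[n]=n$ for even $n$ and $V[n]=\lceil an\rceil$ for odd $n$. The combinations sent in even slots are linearly independent, so $p/2\le\tau\le p$.

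Let $t$ be a decoding instant, and let $K$ be the number of packets decoded in order by then. We claim that
\begin{equation}
at\le K<at+2,
\label{eqn:position}
\end{equation}
which also holds at the start, when $t=K=0$. Apply Lemma~\ref{lem:decoding} to the first packet that was missing before slot $t$. The combination from slot $t$ must be among $y_1,\dots,y_i$, or that packet would have been decoded earlier. Hence $K\ge V[t]\ge at$. For the other inequality, let $u$ be the least even integer with $u\ge at$, and reveal $s_1,\dots,s_u$ to the receiver. The reduced indices are distinct positive even numbers, so $v_i\ge2i$ and $s_{u+1}$ cannot be decoded. Hence $K\le u<at+2$.

By \eqref{eqn:position}, the odd slots in $[t+2/a,\,t+n]$ have indices in $(K,K+\lceil an\rceil]$. There are $N=n/2-O(1)$ such slots, uniformly in $t$. By Lemma~\ref{lem:decoding}, any $\lceil an\rceil$ successes among them decode $s_{K+1}$. So by \eqref{eqn:upper}, for large $n$ and given any past, the next inter-decoding time exceeds $n$ with probability at most
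\[
e^{-N D(an/N\,\|\,p)}=e^{-\frac n2D(2a\|p)+o(n)}.
\]
As $a\to0$, the exponent $\frac12D(2a\|p)$ tends to $\frac12D(0\|p)$, which exceeds $D(p/2\,\|\,p)$ by strict convexity. Since $D(p/2\,\|\,p)\ge D(\tau\|p)$, the code beats the bound for small $a$.
\end{exmp}

\section{Concluding Remarks}
\label{sec:conclu}
For monotone full-rank codes without feedback, the trade-off $(r,D(r\|p))$ follows from two observations. A stall of $n$ slots forces a shortage of equations in slot $n$. Conversely, an outage followed by a shortage in every block forces a stall. The argument determines the exponent, but not the sub-exponential factor in $\Pr(T>n)$. Non-monotone codes can do strictly better under the same metrics, and we have not determined their optimal trade-off.

\end{document}
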